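# Learned Stochasticity Suffices: Reaching the Optimal Deterministic Policy without an Exploration Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods usually learn the variance of their exploration noise along with the policy, and the noise is removed at deployment. Montenegro et al. (2025) showed that a *prescribed* variance schedule finds the optimal deterministic policy with $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories. They left open what happens when the variance is *learned*, a method they call `SL-PG`. We answer this question for Gaussian parameter-based exploration with a large constant baseline. For **every** environment with bounded returns, `SL-PG` with a small step size $\delta$ brings its stochasticity within a constant factor of its floor in $\delta^{-3}$ trajectories. If the deterministic objective is smooth and gradient dominated, natural `SL-PG` finds the optimal deterministic policy with $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories, and vanilla `SL-PG` with polynomially many. All bounds are polynomial in the dimension. Two examples mark the limits of the result: exact gradients can take exponential time, and for action-based exploration the conclusion is false.

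## 1. Introduction

PG methods explore by perturbing either the actions (*action-based*, AB; Williams, 1992) or the parameters of a deterministic policy (*parameter-based*, PB; Sehnke et al., 2010). The scale $\sigma$ of the perturbation is normally one more parameter trained by gradient ascent. This is also how natural evolution strategies work (Wierstra et al., 2014).

The guarantees under gradient domination for the deployed deterministic policy require the user to control $\sigma$. Montenegro et al. (2024) fix it at order $\epsilon$. The `PES` algorithm of Montenegro et al. (2025) lowers it on a schedule. The latter work also studies learned stochasticity, but it assumes gradient domination jointly in the policy and the stochasticity, and it concludes only that the *stochastic* (hyper)policy is near-optimal.

The joint assumption hides the difficulty. A well-behaved deterministic objective can become exponentially flat after smoothing (Proposition 6.1). A small joint gradient then says nothing about optimality, and the usual ascent argument stops. We therefore ask: *if nothing forces the stochasticity down, does learning it still produce the optimal deterministic policy, and at what cost?*

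**Original Contribution.**

- In Section 4, we prove that learned stochasticity approaches its floor in polynomial time, assuming only bounded returns. The proof combines the heat equation with an entropy inequality for the occupation measure of the iterates.
- In Section 5, we prove that natural `SL-PG` attains the $\widetilde{\mathcal O}(\epsilon^{-5})$ rate of `PES`, with assumptions on the deterministic objective only.
- In Section 6, we show that these results fail for exact gradients and for AB exploration.

Sections 2 and 3 give the setting and the algorithm, and Section 7 discusses related work. Complete proofs are in the appendices.

## 2. Gaussian Exploration in Parameter Space

**Deterministic Policies.** A trajectory of the policy $\mu_\theta$, $\theta\in\mathbb R^d$, yields a random return $R$, normalized to lie in $[-1,1]$. Its law depends measurably on $\theta$ and is otherwise arbitrary. Its mean is $J_{\rm D}(\theta)$, and $J_{\rm D}^*:=\sup_\theta J_{\rm D}(\theta)$.

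**PB Exploration.** Before each trajectory, the agent draws $z\sim\mathcal N(0,I_d)$ and then plays $\mu_{\theta+\sigma z}$. The performance is $J_{\rm P}(\theta,\sigma):=\mathbb E[J_{\rm D}(\theta+\sigma z)]$. We write $\sigma=e^\xi$. Differentiating the Gaussian density gives

$$\nabla_\theta J_{\rm P}=\sigma^{-1}\mathbb E[Rz],\qquad \partial_\xi J_{\rm P}=\mathbb E[R(\|z\|^2-d)]=\sigma^2\operatorname{tr}\nabla^2_\theta J_{\rm P}.\tag{1}$$

The last identity is the heat equation. If $J_{\rm D}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, then

$$|J_{\rm P}-J_{\rm D}|\le \tfrac12dL\sigma^2,\qquad \|\nabla_\theta J_{\rm P}-\nabla J_{\rm D}\|\le L\sigma\sqrt d,\qquad |\partial_\xi J_{\rm P}|\le dL\sigma^2.\tag{2}$$

**AB Exploration.** Here the noise is added to each action, and the performance is denoted $J_{\rm A}(\theta,\sigma)$. It appears only in Section 6.

## 3. `SL-PG`: Algorithm Description

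Fix $\sigma_{\min}\le1$ and $\sigma_{\max}\ge e^2\sigma_{\min}$, with logarithms $\xi_{\min}$ and $\xi_{\max}$. The floor is enforced by clipping. The cap is enforced by the penalty $U(\xi)=U_0(\xi-\xi_{\max})$, where $U_0$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $10$ on $[1,\infty)$.

> **Algorithm 1** `SL-PG`.
>
> **Input:** $\theta_0$, $\sigma_0\in[\sigma_{\min},\sigma_{\max}]$, baseline $-b$, step sizes $(\delta_k)$, preconditioner $a(\cdot)$.
>
> **for** $k=0,1,\dots$: draw $z_k\sim\mathcal N(0,I_d)$, play $\mu_{\theta_k+\sigma_kz_k}$ once, observe $R_k$, and set
> $$\theta_{k+1}=\theta_k+\delta_k\,a(\xi_k)\,\sigma_k(R_k+b)z_k,$$
> $$\xi_{k+1}=\max\Big\{\xi_{\min},\ \xi_k+\delta_k\big[(R_k+b)(\|z_k\|^2-d)-U'(\xi_k)\big]\Big\}.$$

The **vanilla** version has $a=\sigma^{-2}$ and is plain stochastic gradient ascent in $(\theta,\xi)$. The **natural** version has $a=2d$ and multiplies the gradient by $2d$ times the inverse Fisher matrix. Between the floor and the cap, only the unbiased score-function estimator moves $\sigma$.

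**Definition 3.1** (Admissible Size). *A number $M$ is admissible if $M\ge10d+|\xi_{\min}|+|\xi_{\max}|$. For the vanilla version, we also require $M\ge e^4(\sigma_{\min}^{-2}+\sigma_{\max}^2)$.*

**Role of the Baseline.** We take $b$ to be a fixed power of $M$. This leaves the expected update unchanged and makes its covariance almost independent of the environment. Our proofs need this property.

## 4. The Dynamics of Learned Stochasticity

**Theorem 4.1** (Learned Stochasticity Reaches Its Floor). *There is an absolute constant $C_1$ with the following property. Let $M$ be admissible and $b=M^{C_1}$. Run either version of `SL-PG` with a constant step size $\delta\in[e^{-M/25},(db^3)^{-1}]$. For every environment and policy class, with probability at least $1-\delta$:*

*(i) there is $k\le\delta^{-3}$ with $\sigma_k\le e\,\sigma_{\min}$;*

*(ii) if $J_{\rm D}$ is $L$-smooth, $\sigma_{\min}\le10^{-4}\epsilon/(dL)$ and $\delta\le\sigma_{\min}\epsilon/(db^3)$, then this $k$ can be chosen so that also $\|\nabla J_{\rm D}(\theta_k)\|<\epsilon$.*

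Every sufficiently small $\delta$ is covered, by taking $M=25\log(1/\delta)$. Part (i) does not even require $J_{\rm D}$ to be continuous. Part (ii) shows that natural `SL-PG` visits an $\epsilon$-stationary deterministic policy within $\widetilde{\mathcal O}(\epsilon^{-6})$ trajectories on any smooth objective.

**Proof Idea.** The iterates resemble a Langevin diffusion at temperature $\tau=d\delta b^2$. Let $q$ be their time-averaged density. The free energy $J_{\rm P}-\tau\log q$ grows at a rate with two nonnegative parts, one for $\xi$ and one for $\theta$. If performance stalls, both are small.

Smallness of the first part means $\tau\,\partial_\xi q\approx q\,\partial_\xi J_{\rm P}$. By (1) and an integration by parts in $\theta$, the second part bounds the $\theta$-integral of the right-hand side from above. Hence the marginal density of $\xi$ cannot increase appreciably with $\xi$. But it must increase somewhere if the run avoids the floor.

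Appendices A and B make this argument rigorous for the discrete algorithm, whose noise is non-Gaussian and state-dependent.

## 5. `SL-PG`: Convergence

**Assumption 5.1** (Smoothness). *$J_{\rm D}$ is $L$-smooth, with $L\ge1$.*

**Assumption 5.2** (Local Weak Gradient Domination). *There are $\alpha\ge1$, $\beta\in[0,2]$ and $\Delta\in(0,2]$ such that $J^*_{\rm D}-J_{\rm P}(\theta_0,\sigma_0)\le\beta+\Delta$ and*

$$J_{\rm D}^*-J_{\rm D}(\theta)\le\alpha\|\nabla J_{\rm D}(\theta)\|+\beta\qquad\text{whenever }J_{\rm D}^*-J_{\rm D}(\theta)\le\beta+2\Delta.$$

**Remark 5.1** (Why local?). Taking $\Delta=2$ recovers the global assumption used for `PES`. However, Naskar et al. (2026, Theorem 3.5) show that the inequality can hold on all of $\mathbb R^d$ for a bounded objective only if every parameter is already $\beta$-optimal. The local form avoids this. Proposition 6.1 gives a non-concave example with $\beta=0$.

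**Parameters.** Given $\epsilon\le\min\{1,\Delta\}$ and $p\in(0,1)$, set $\sigma_{\min}=10^{-6}\epsilon/(\alpha Ld)$. For a large absolute constant $C_2$, let

$$M=C_2\Big(d+\log\frac{\alpha L}{\epsilon p}+|\log\sigma_{\max}|\Big).$$

For the vanilla version, add $C_2(\sigma_{\min}^{-2}+\sigma_{\max}^2)$ to $M$. Let $b=M^{C_1}$.

The step size is halved from time to time. Put $\Delta_j=2^{-j}\Delta$, and let $P$ be the first $j$ with $\Delta_j\le\epsilon/2$. For $j=1,\dots,P$, use

$$\delta^{(j)}=\frac{\sigma_{\min}\Delta_j}{4\alpha db^3}\quad\text{for}\quad K_j=\big\lceil\Delta_j/(\delta^{(j)})^3\big\rceil\ \text{iterations}.$$

Keep $\delta^{(P)}$ afterwards. Let $K=\sum_jK_j$ and $K'=\lceil(2+4\beta/\epsilon)K\rceil$.

**Theorem 5.1** (`SL-PG` Convergence). *Under Assumptions 5.1 and 5.2, for an absolute constant $C_3$,*

$$K\le M^{C_3}\,\frac{\alpha^6L^3}{\epsilon^5},$$

*and the following hold with probability at least $1-p$:*

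*(i) $J_{\rm D}^*-J_{\rm P}(\theta_k,\sigma_k)\le\beta+\epsilon$ for every $k\in[K,K']$;*

*(ii) some $k\in[K,K']$ has $\sigma_k\le e\,\sigma_{\min}$, and every such $k$ satisfies $J^*_{\rm D}-J_{\rm D}(\theta_k)\le\beta+\epsilon$.*

This gives two ways to deploy a deterministic policy. By (i), the last sampled policy $\mu_{\theta_K+\sigma_Kz_K}$ has expected suboptimality at most $\beta+\epsilon+2p$. By (ii), the user can instead wait until $\sigma_k$ is observed to be small and deploy $\mu_{\theta_k}$. When $\beta=\mathcal O(\epsilon)$, waiting costs only a constant factor.

**`PES` vs. `SL-PG`.** For the natural version, $M$ is logarithmic in $1/\epsilon$. For the vanilla version, it is polynomial. The guarantees compare as follows.

| Method | Stochasticity | Gradient domination on | Target | Trajectories |
|---|---|---|---|---|
| `PES` (Montenegro et al., 2025) | scheduled | $J_{\rm D}$ | deterministic | $\widetilde{\mathcal O}(\epsilon^{-5})$ |
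| `SL-PG` (Montenegro et al., 2025) | learned | joint objective | stochastic | $\widetilde{\mathcal O}(\epsilon^{-3}\sigma_{\min}^{-2})$ |
| Natural `SL-PG` (Theorem 5.1) | learned | $J_{\rm D}$, locally | deterministic | $\widetilde{\mathcal O}(\epsilon^{-5})$ |
| Vanilla `SL-PG` (Theorem 5.1) | learned | $J_{\rm D}$, locally | deterministic | $\operatorname{poly}(1/\epsilon)$ |

Montenegro et al. (2025) note that a deterministic guarantee would follow if all $\epsilon$-optimal hyperpolicies had $\sigma=\mathcal O(\epsilon)$. By (2), however, there are always $\epsilon$-optimal hyperpolicies with $\sigma$ of order $\sqrt\epsilon$. Theorem 5.1 needs no such hypothesis.

## 6. The Limits of Learned Stochasticity

The sampling noise is essential to the results above.

**Proposition 6.1** (Exact Gradients Can Be Exponentially Slow). *There is $c>0$ such that, for every large $n$, some instance with $d=2$ and $\sigma_0=1$ satisfies Assumptions 5.1 and 5.2 with $L=\mathcal O(n^2)$, $\alpha=\mathcal O(n)$ and $\beta=0$, and has the following property. If $\sigma_{\max}\ge2$ and the estimators in Algorithm 1 are replaced by their expectations, then*

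$$\sigma_k\ge\tfrac12\quad\text{and}\quad J_{\rm D}^*-J_{\rm D}(\theta_k)\ge c\qquad\text{as long as }\sum_{i<k}\delta_i\le e^{cn^2}.$$

On the same instance, Theorem 5.1 needs only $\operatorname{poly}(n/\epsilon)$ trajectories.

For AB exploration, the stochastic objective itself can favor the wrong parameter.

**Proposition 6.2** (Failure of AB Exploration). *There are a two-state problem with smooth rewards, a linear policy with $d=1$, and $c>0$ such that:*

*(i) $J_{\rm D}$ is smooth, and it is gradient dominated with $\beta=0$ on every superlevel set strictly above its minimum;*

*(ii) every $(\theta,\sigma)$ with $J_{\rm A}(\theta,\sigma)\ge\sup J_{\rm A}-c$ has $\sigma\ge c$ and $J_{\rm D}^*-J_{\rm D}(\theta)\ge c$.*

## 7. Related Work

**Learning the Smoothing Scale.** Besides Montenegro et al. (2025), the closest work is Iwakiri et al. (2022). They use the heat equation and the maximum principle to show that the global optimum of a Gaussian-smoothed objective has zero variance. Their algorithm differentiates with respect to the scale, but it also forces the scale to shrink geometrically at every step. Theorem 4.1 can be read as a quantitative maximum principle that needs no forced decay.

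For evolution strategies, Akimoto (2012) analyzes a natural gradient method on monotone transformations of convex quadratics. Glasmachers (2020) proves asymptotic convergence of the elitist (1+1) strategy. The preprint arXiv:2612.39859 bounds the covariance of global optimizers of an entropy-regularized objective under a growth condition. We know of no earlier polynomial bound on the time for a freely learned variance to become small on arbitrary bounded objectives.

**Techniques.** The free-energy view of Langevin dynamics is due to Jordan et al. (1998). Bounding the Fisher information of a time-averaged law without convexity is an idea of Balasubramanian et al. (2022). Zhang et al. (2017) study hitting times in place of mixing times. The last two works analyze algorithms with injected Gaussian noise. Our decreasing multiplier in Lemma B.2 follows the classical proof of Hardy's inequality.

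That noise can exponentially accelerate gradient methods is known for saddle points (Du et al., 2017). Chung et al. (2021) show that baselines affect PG dynamics beyond variance reduction.

## 8. Conclusion

Under Gaussian PB exploration, learning the stochasticity reaches the optimal deterministic policy, and the natural gradient does so with the same exponent as a prescribed schedule. The analysis uses a scalar $\sigma$, a floor, a cap and a large constant baseline. Its polynomial dependence on $d$ is not optimized. We do not know whether the vanilla version attains $\epsilon^{-5}$, or whether variance-minimizing baselines enjoy a similar guarantee.

## A. One Step of `SL-PG`

### A.1. Additional Notation

In Appendices A and B, the quantities $M,b,\delta$ are as in Theorem 4.1. We write $x\lesssim y$, or $x=O(y)$, when $|x|\le M^Cy$ for an absolute constant $C$ **that does not depend on $C_1$**. Define

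$$\eta=b^{-1/2},\qquad\tau=d\delta b^2,\qquad h=\tau/\eta,\qquad\ell=\sqrt{\eta\tau}.$$

Then $\delta\le\eta^6$, $\tau\le\eta^2$, $h\le\eta$ and $\sqrt\delta\le\ell\le\eta$. We fix $C_1$ last, so that each of the finitely many quantities $M^C\eta$ below is as small as needed.

**Two Modifications.** We analyze a slightly modified chain.

1. The update is skipped when $\|z_k\|^2>M$. This has probability at most $2^{d/2}e^{-M/4}\le e^{-M/5}$ per step.
2. In the vanilla case, $a$ is changed outside $[\xi_{\min},\xi_{\max}+1]$ so that it is constant at distance more than $1$ from this interval.

In both versions, we may thus assume that $a:\mathbb R\to[1/M,M]$ is smooth and nonincreasing, and that each derivative of $\log a$ is bounded by a constant depending only on its order. The modified chain agrees with Algorithm 1 until an update is skipped or $\xi$ exceeds $\xi_{\max}+1$.

**A Frame Adapted to the Noise.** Write $v=(\xi,\theta)$, with index $0$ for $\xi$. Set

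$$\rho(\xi)=\frac{a(\xi)e^\xi}{\sqrt{2d}},\qquad\Gamma(v)=\operatorname{diag}(1,\rho I_d),\qquad X_0=\partial_\xi,\qquad X_i=\rho\,\partial_{\theta_i}.$$

Let $X=(X_1,\dots,X_d)$ and $D=(X_0,X)$. Each $X_i$ is skew-adjoint for Lebesgue measure, and $[X_0,X_i]=(\rho'/\rho)X_i$ for $i\ge1$.

Call a function *tame* if it and its $D$-derivatives of each fixed order are $O(1)$. Consider $\mathbb E[\varphi(\theta+\sigma z)\pi(z)]$, where $|\varphi|\le1$ and $\pi$ is a polynomial of bounded degree with $O(1)$ coefficients. Applying $\partial_\xi$ or $\sigma\partial_{\theta_i}$ gives a function of the same form. Hence all such functions are tame.

Define the tame functions

$$H(v)=J_{\rm P}(\theta,e^\xi)-U(\xi),\qquad m=2d/a,\qquad\kappa=a^2/(2d).$$

Note that $H>-9$ implies $\xi<\xi_{\max}+1$. By (1) and $U'\ge0$,

$$\sum_{i\ge1}X_i^2H\ \ge\ \kappa\,X_0H.\tag{3}$$

**Moments of an Update.** Before clipping, an update is $v'=v+\Gamma(v)\zeta$, where

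$$\zeta=\delta\big[(R+b)s(z)-U'e_0\big]\mathbf 1\{\|z\|^2\le M\},\qquad s(z)=(\|z\|^2-d,\ \sqrt{2d}\,z).$$

We have $\mathbb Es=0$ and $\mathbb Ess^\top=2dI$. By Cauchy–Schwarz, the event $\|z\|^2>M$ contributes $O(e^{-M/10})=O(\delta^2)$ to each fixed moment of $s$. With $V=(X_0H,\,mXH)$, identity (1) therefore gives

$$\|\zeta\|\lesssim\delta b,\qquad\mathbb E\zeta=\delta\big(V+O(\tau\eta)\big),\qquad\mathbb E\zeta\zeta^\top=2\delta\tau\big(I+\eta E+O(\eta\ell)\big)\tag{4}$$

for a tame matrix field $E$. In particular, $\|\zeta\|\le\ell$, and one step changes $H$ by at most $h$.

### A.2. Comparison with a Diffusion

For $g=(g_0,\hat g)\sim\mathcal N(0,I_{1+d})$, define

$$w(v,g)=v+\ell\,\Gamma(v)g,\qquad Sf(v)=\mathbb Ef(w(v,g)).$$

This smoothing is used only in the analysis.

**Lemma A.1.** *There are a function $\gamma$ and a $d\times(d+1)$ matrix field $\Omega$, with $(\gamma-1)/\eta$ and $\Omega/\eta$ tame, for which the operator*

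$$\mathcal Af=V\cdot Df+\tau X_0(\gamma X_0f)+\tau\sum_{i\ge1}X_i\big(X_if+(\Omega Df)_i\big)$$

*has the following property. Let $f$ be smooth, and let $f$ and its derivatives grow at most polynomially in $\theta$ and exponentially in $\xi$. Then, for every $v$,*

$$\mathbb E\,Sf(v')-Sf(v)=\delta\,S(\mathcal Af)(v)+O(\delta\tau\eta N),\qquad N:=\big(S\|Df\|^2(v)\big)^{1/2}.$$

*Proof.* Fix $v$ and rescale $\theta$ so that $\rho=1$ at $v$. Then $\Gamma(v)=I$ and $w=v+\ell g$.

Let $\omega$ denote any weight of the form $(1+\|g\|)^Ce^{C|g_0|}$. Its fixed moments are $O(1)$. We have $\|\nabla f(w)\|\lesssim\omega\|Df(w)\|$. The ordinary derivatives of a tame function are $O(\omega)$ on the segment $[v,w]$.

If $|c(g)|+\|\nabla c(g)\|\lesssim A\omega$, Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E[c\,\partial_i\partial_jf(w)]=\ell^{-1}\mathbb E[(g_ic-\partial_{g_i}c)\,\partial_jf(w)]=O(AN/\ell).\tag{5}$$

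With the chain rule, this gives $\nabla Sf(v)=O(N)$ and $\nabla^2Sf(v)=O(N/\ell)$. We now treat the terms in the Taylor expansion of $Sf$.

**(a) Tame second-order terms.** For a tame matrix field $B$, both $\sum B_{ij}(v)\partial_i\partial_jSf(v)$ and $\sum B_{ij}(v)\mathbb E\partial_i\partial_jf(w)$ equal

$$S\Big(\sum B_{ij}X_iX_jf\Big)(v)+O(N).$$

Indeed, $\partial w/\partial v-I$, $B(w)-B(v)$ and $\Gamma(w)-I$ are $O(\ell\omega)$, as are their $g$-gradients. So (5) with $A=\ell$ bounds the differences that involve second derivatives of $f$. The remaining differences are of first order and are $O(N)$.

**(b) Drift.** The derivative of $w$ in the direction $V(v)$ is $V(v)+\ell V_0(v)\Gamma'(v)g$. By Taylor's formula, this equals $(\Gamma V)(w)+\ell Q(v)g+O(\ell^2\omega)$, where $Q$ is the tame field

$$Q_{ij}=\frac{\rho'}{\rho}\big(V_0\mathbf 1_{i=j\ge1}-V_i\mathbf 1_{i\ge1,\,j=0}\big)-X_jV_i.$$

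Since $\mathbb E[g_j\partial_if(w)]=\ell\,\mathbb E\partial_i\partial_jf(w)$, part (a) gives

$$V(v)\cdot\nabla Sf(v)=S\Big(V\cdot Df+\ell^2\sum Q_{ij}X_iX_jf\Big)(v)+O(\ell^2N).$$

**(c) Main second-order term.** Write $\mathcal Lf=\operatorname{tr}\nabla_\theta^2f$, and evaluate derivatives of $f$ at $w$. The chain rule, Gaussian integration by parts and (5) give

$$\begin{aligned}\operatorname{tr}\nabla^2Sf(v)&=\mathbb E\big[f_{\xi\xi}+\mathcal Lf+2\ell\rho'\hat g\cdot\nabla_\theta f_\xi+\ell^2\rho'^2\hat g^\top\nabla^2_\theta f\,\hat g+\ell\rho''\hat g\cdot\nabla_\theta f\big]\\&=\mathbb E\big[f_{\xi\xi}+\mathcal Lf+2\ell^2\rho'\mathcal Lf_\xi\big]+O(\ell N).\end{aligned}$$

Also $\rho(\xi+\ell g_0)^2=1+2\ell\rho'g_0+O(\ell^2\omega)$, and the gradient of the remainder obeys the same bound. The same tools give

$$S\Big(\sum_{i\ge0}X_i^2f\Big)(v)=\mathbb E\big[f_{\xi\xi}+\mathcal Lf+2\ell^2\rho'\mathcal Lf_\xi\big]+O(\ell N).$$

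The two expressions therefore agree up to $O(\ell N)$.

**(d) Remainder.** Let $\|\tilde v-v\|\le\ell$ and $\tilde w=w(\tilde v,g)$. The chain rule and at most two integrations by parts give

$$\|\nabla^3Sf(\tilde v)\|\lesssim\ell^{-2}\,\mathbb E[\omega\|Df(\tilde w)\|]\lesssim\ell^{-2}\big(\mathbb E\|Df(\tilde w)\|^{3/2}\big)^{2/3}.$$

The Gaussian laws of $\tilde w$ and $w$ have means at most one standard deviation apart, and variance ratios within $C\ell$ of $1$. Their likelihood ratio thus has fourth moment at most $e^{C(1+d\ell^2)}\lesssim1$. By Hölder's inequality, $\nabla^3Sf(\tilde v)=O(N/\ell^2)$. The Taylor remainder is $O((\delta b)^3N/\ell^2)=O(\delta\tau\eta N)$.

Combining (4) with (a)–(d) proves the expansion for the operator

$$V\cdot Df+\tau\sum_{i\ge0}X_i^2f+\tau\eta\sum B_{ij}X_iX_jf,\qquad B=E+Q.$$

Set $\gamma=1+\eta B_{00}$, $\Omega_{i0}=\eta(B_{i0}+B_{0i})$ and $\Omega_{ij}=\eta B_{ij}$ for $i,j\ge1$. By the commutation relation, this operator differs from $\mathcal A$ by first-order terms with coefficients $O(\tau\eta)$. These are absorbed in the error. ∎

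## B. Proofs of Section 4

### B.1. Progress Away from the Floor

Start the chain at $v_0$ with $H_0:=H(v_0)\ge-6$, and fix a positive integer $n_0\le\delta^{-3}$. Let $T$ be the first $k$ such that

$$|H(v_k)-H_0|\ge h,\qquad\text{or}\qquad\xi_k\le\xi_{\min}+1,\qquad\text{or}\qquad k=n_0.$$

For $k<T$, clipping is inactive and $\xi_k<\xi_{\max}+1$. When $T\ge1$, define

$$n=\mathbb ET,\qquad\nu=\frac1n\,\mathbb E\sum_{k<T}\operatorname{Dirac}_{v_k}.$$

Let $q$ be the density of $w(v,g)$ for $v\sim\nu$, and write $\langle f\rangle=\int fq$.

The density $q$ is a mixture of nondegenerate Gaussians with parameters in a compact set. So $\log q$ and its derivatives grow polynomially, while $q$ has Gaussian tails. This justifies the integrations by parts below.

**Lemma B.1** (Entropy Bound). *If $Y\sim\nu$, or $Y=v_0$, or $Y=v_T$, then $\mathbb E\log^2q(w(Y,g))\lesssim1$.*

*Proof.* The measure $\nu$ is supported where $\xi\in[\xi_{\min},\xi_{\max}+1]$ and $\|\theta-\theta_0\|\le n_0\max\rho$, the extrema of $\rho$ being taken over this interval. There, $|\log\rho|$, $|\log\ell|$ and $\log n_0$ are $O(1)$. Hence $\log q\le M^C$ everywhere.

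Cover this region by $\mathcal N$ disjoint cubes of side $\ell\min\{1,\min\rho\}$. Then $\log\mathcal N\lesssim1$.

Let $Y^-=Y$ in the first two cases and $Y^-=v_{T-1}$ in the third. Let $\mathcal Q$ be the cube containing $Y^-$. The law of $Y^-$ is at most $n\nu$, so

$$\mathbb P\big(\nu(\mathcal Q)\le e^{-x}/(n\mathcal N)\big)\le e^{-x}\qquad(x\ge0).$$

Thus $\mathbb E\log^2\nu(\mathcal Q)\lesssim1$.

Every $v\in\mathcal Q$ satisfies $\|\Gamma(v)^{-1}(w(Y,g)-v)\|\lesssim\ell(1+\|g\|)$. Keeping only these components of the mixture gives

$$-\log q(w(Y,g))\le-\log\nu(\mathcal Q)+M^C(1+\|g\|^2).$$

The two bounds on $\log q$ prove the claim. ∎

Fix a smooth concave function $\psi$ with $\psi(0)=0$, slope $2$ on $(-\infty,-\frac12]$ and slope $\frac1{40}$ on $[-\frac14,\infty)$. Let $\Psi(x)=h\,\psi((x-H_0)/h)$.

**Lemma B.2** (Main Inequality).

$$\mathbb E\,\Psi(H(v_T))\ \ge\ M^{-C}\delta\tau^2\,\mathbb ET-M^C\tau.$$

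*Proof.* **Step 1: Reduction to a small initial gradient.** Suppose $k<T$ and $\|DH(v_k)\|^2>h$. In the rescaled coordinates of Lemma A.1, the Hessian of $\Psi\circ H$ along the step is $O(\|DH(v_k)\|^2/h)$. Also $\|\zeta\|^2\lesssim\delta\tau$ and $V\cdot DH\ge M^{-C}\|DH\|^2$. By (4), the expected increment of $\Psi\circ H$ is at least

$$\delta(M^{-C}-M^C\eta)\|DH(v_k)\|^2\ge M^{-C'}\delta\tau^2.$$

This proves the inequality up to time $T$ or the first time that $\|DH\|^2\le h$, whichever comes first. Restart the chain at that time, keeping $\Psi$, the stopping region and the remaining time budget. Lemma B.1 applies to the restarted chain without change.

It remains to treat a start $v_0$ with $\|DH(v_0)\|^2\le h$ and $T\ge1$, and to prove the stated lower bound for $\mathbb E\Psi(H(v_T))-\Psi(H(v_0))$.

**Step 2: The test function.** Let $c_*=\inf_\xi\kappa\min\{1,m\}$, so that $c_*\ge M^{-C}$. Define

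$$\lambda(\xi)=\kappa(1+m)+\frac{c_*}2\big(1-\tanh(\xi/M)\big),\qquad\Lambda(\xi)=\int_0^\xi\lambda.$$

The function $\lambda$ is positive and tame. It is decreasing because $\kappa(1+m)=a^2/(2d)+a$ is nonincreasing. Since $q$ gives mass at least $\frac12$ to $\{|\xi|\le2M\}$,

$$\langle|\lambda'|\rangle\ge M^{-C}.\tag{6}$$

Define the deterministic functions

$$F=H-\tau\gamma\log q-\tau\Lambda,\qquad f=\Psi(F),\qquad W=\Psi'(F)\in[\tfrac1{40},2],$$

$$\chi=X_0H-\tau\gamma X_0\log q,\qquad u=XH,\qquad y=\tau X\log q,$$

$$Z^2=\chi^2+\|u\|^2+\|y\|^2+\tau^2(1+\log^2q).$$

Since $\gamma-1$ and $D\gamma$ are $O(\eta)$, and $\tau/h=\eta$,

$$X_0F=\chi-\tau\lambda+O(\eta Z),\quad XF=u-y+O(\eta Z),\quad\|Df\|\lesssim Z,\quad\tau\|DW\|\lesssim\eta Z.\tag{7}$$

**Step 3: A lower bound on $\langle\mathcal Af\rangle$.** Integration by parts and (7) give

$$\begin{aligned}\langle\mathcal Af\rangle&=\big\langle\chi X_0f+(mu-y)\cdot Xf-y\cdot\Omega Df\big\rangle\\&=\big\langle W\big[\chi^2-\tau\lambda\chi+(mu-y)\cdot(u-y)\big]\big\rangle+O(\eta\langle Z^2\rangle).\end{aligned}$$

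Because $0\le\lambda/\kappa-(1+m)\le\min\{1,m\}$,

$$(mu-y)\cdot(u-y)\ge\tfrac12\big(m\|u\|^2+\|y\|^2\big)-\frac\lambda\kappa\,u\cdot y.$$

Integrate the last term by parts in $\theta$, and then use the heat inequality (3):

$$-\Big\langle W\frac\lambda\kappa u\cdot y\Big\rangle=\tau\Big\langle W\frac\lambda\kappa\sum_{i\ge1}X_i^2H\Big\rangle+\tau\Big\langle\frac\lambda\kappa u\cdot XW\Big\rangle\ge\tau\langle W\lambda X_0H\rangle-M^C\eta\langle Z^2\rangle.$$

Combine this with the term $-\tau\langle W\lambda\chi\rangle$, and integrate by parts in $\xi$:

$$\tau\langle W\lambda(X_0H-\chi)\rangle=\tau^2\!\int W\lambda\gamma\,X_0q=-\tau^2\langle X_0(W\lambda\gamma)\rangle=\tau^2\langle W\gamma|\lambda'|\rangle+O(\eta\langle Z^2\rangle).$$

Therefore

$$\langle\mathcal Af\rangle\ge\Big\langle W\Big[\chi^2+\frac m2\|u\|^2+\frac12\|y\|^2+\tau^2\gamma|\lambda'|\Big]\Big\rangle-M^C\eta\langle Z^2\rangle.$$

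Lemma B.1 gives $\langle\log^2q\rangle\lesssim1$. Together with (6) and the smallness of $\eta$, this yields

$$\langle\mathcal Af\rangle\ge M^{-C}\langle Z^2\rangle.\tag{8}$$

**Step 4: Summation.** Sum Lemma A.1 up to the bounded stopping time $T$. Cauchy–Schwarz, (7), (8) and $Z\ge\tau$ give

$$\mathbb E\,Sf(v_T)-Sf(v_0)\ge\delta n\Big(\langle\mathcal Af\rangle-M^C\tau\eta\langle Z^2\rangle^{1/2}\Big)\ge M^{-C'}\delta\tau^2n.$$

By Lemma B.1, replacing $f$ with $\Psi\circ H$ at either endpoint costs $O(\tau)$. At the final point, concavity and $SH=H+O(\ell^2)$ give

$$S(\Psi\circ H)(v_T)\le\Psi(H(v_T))+M^C\tau.$$

At the initial point,

$$|S(\Psi\circ H)(v_0)-\Psi(H(v_0))|\lesssim\ell\sqrt h+\ell^2\le2\tau.$$

This proves the lemma. ∎

We always have $\Psi(H(v_T))\le h/20$, and $\Psi(H(v_T))\le-h$ when $H(v_T)\le H_0-h$. Also $M^C\tau\le h/20$. Lemma B.2 therefore gives

$$\mathbb P\big(H(v_T)\le H_0-h\big)\le\tfrac1{10},\qquad\mathbb ET\le\frac{M^Ch}{10\,\delta\tau^2}.$$

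With this $C$, fix $n_0=\lceil2M^Ch/(\delta\tau^2)\rceil$. Since $\delta\tau^2=d^2b^4\delta^3$, we do have $n_0\le\delta^{-3}$. Markov's inequality gives $\mathbb P(T=n_0)\le\frac1{20}$. Hence

$$\mathbb P\Big(H(v_T)\ge H_0+h,\ \text{ or }\ \big[\xi_T\le\xi_{\min}+1\text{ and }H(v_T)>H_0-h\big]\Big)\ge0.85.\tag{9}$$

### B.2. Progress Near the Floor

**Lemma B.3.** *Assume the conditions of Theorem 4.1(ii). Let $\xi_0\le\xi_{\min}+1$ and $G:=\|\nabla J_{\rm D}(\theta_0)\|\ge\epsilon$. With probability at least $0.95$, $H$ gains $2h$ within $n_0$ steps, without first losing more than $h/4$.*

*Proof.* The conditions give $\sigma_{\min}\le10^{-4}G/(dL)$ and $h\le\eta\sigma_{\min}G$. Consider the region

$$\mathcal R=\{\xi\in[\xi_{\min},\xi_{\min}+2],\ \|\theta-\theta_0\|\le G/(10L)\}.$$

On $\mathcal R$ we have $U=0$, and (2) gives

$$\|\nabla_\theta H-\nabla J_{\rm D}(\theta_0)\|\le G/5,\qquad|\partial_\xi H|\le\sigma_{\min}G/100.\tag{10}$$

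Let $\bar a=a(\xi_{\min})\sigma_{\min}^2$. Then $\sigma_{\min}^2\le\bar a\le M\sigma_{\min}^2$, and $a\sigma^2\in[\bar a,e^4\bar a]$ on $\mathcal R$.

Run the chain for $n_1=\lceil8h/(\delta\bar aG^2)\rceil$ steps, stopping if it leaves $\mathcal R$. By (1) and (2), $\sigma_{\min}G\le2$, so $\delta\bar aG^2\le h$. It follows that $n_1\delta\le9h/(\bar aG^2)$ and $n_1\le h/(\delta\tau^2)\le n_0$.

Let $\mathcal M^\theta$ and $\mathcal M^\xi$ be the martingale parts of the summed unclipped increments. By (4),

$$\mathbb E\|\mathcal M^\theta_{n_1}\|^2\lesssim n_1\delta\tau\sigma_{\min}^2\lesssim\eta\Big(\frac hG\Big)^2,\qquad\mathbb E|\mathcal M_{n_1}^\xi|^2\lesssim\eta\Big(\frac h{\sigma_{\min}G}\Big)^2.$$

By Doob's inequality, with probability at least $0.95$ we have $\|\mathcal M_k^\theta\|\le h/(10G)$ and $|\mathcal M_k^\xi|\le h/(\sigma_{\min}G)$ for all $k\le n_1$. We work on this event.

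By (4) and (10), the accumulated drift of $\xi$ is at most $h/(\sigma_{\min}G)$ in absolute value. Clipping at a floor at most doubles the maximal displacement. Hence

$$|\xi_k-\xi_0|\le\frac{4h}{\sigma_{\min}G}\le4\eta.$$

With $t_k=\sum_{i<k}\delta a(\xi_i)\sigma_i^2$, the same two estimates give

$$\theta_k-\theta_0=t_k\big(\nabla J_{\rm D}(\theta_0)+r_k\big)+\mathcal M_k^\theta,\qquad\|r_k\|\le G/4.$$

Thus $\|\theta_k-\theta_0\|\le700h/G<G/(10L)$, and the chain never leaves $\mathcal R$.

Apply the mean value theorem, first in $\theta$ and then in $\xi$. By (10),

$$H(v_k)-H(v_0)\ge\tfrac7{16}t_kG^2-\tfrac h8-\tfrac h8.$$

Since $t_{n_1}\ge8h/G^2$, the lemma follows. ∎

### B.3. Rounds

Define the target set $\mathcal T=\{\xi\le\xi_{\min}+1\}$. Under the conditions of Theorem 4.1(ii), we may instead use the smaller target

$$\mathcal T=\{\xi\le\xi_{\min}+1,\ \|\nabla J_{\rm D}(\theta)\|<\epsilon\}.$$

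Divide the run into *rounds*. A round ends when $H$ has gained at least $h$, when it has lost at least $2h$, or after $2n_0$ steps. Throughout a round, the change in $H$ lies in $[-3h,2h]$.

**Lemma B.4.** *With probability at least $1-I^2e^{-M}$, the following holds among the first $I$ rounds. Any $i$ consecutive rounds that all start with $H\ge-6$ and avoid $\mathcal T$ increase $H$ by at least $ih/10-20Mh$.*

*Proof.* Consider a round that starts with $H\ge-6$. By (9) and Lemma B.3, with conditional probability at least $0.8$ it gains $h$ or visits $\mathcal T$.

Give a round the score $-3h$ if it starts with $H\ge-6$ and does neither. Give it the score $h$ otherwise. Each score has conditional mean at least $h/5$. By the Azuma–Hoeffding inequality, a given block of $i$ scores sums to less than $ih/10-20Mh$ with probability at most

$$\exp\Big(-\frac{(i/10+20M)^2}{8i}\Big)\le e^{-M}.$$

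Take a union bound over blocks. For the rounds in the statement, the gain in $H$ is at least the score. ∎

*Proof of Theorem 4.1.* Suppose more generally that $H(v_0)\ge-5$. Work on the event of Lemma B.4 with $I=\lfloor\delta^{-3}\rfloor$. By induction, all rounds up to the first visit to $\mathcal T$ start with $H\ge H(v_0)-20Mh\ge-6$.

Since $H\le J_{\rm D}^*$, this visit occurs within $10(J_{\rm D}^*-H(v_0))/h+200M+1$ rounds. Each round lasts at most $2n_0\lesssim h/(b^4\delta^3)$ steps. For $C_1$ large, the visit therefore occurs within

$$\tfrac13\big(J_{\rm D}^*-H(v_0)+h\big)\,\delta^{-3}\tag{11}$$

steps. For Algorithm 1 we have $H(v_0)\ge-1$, so this is at most $\delta^{-3}$.

Up to the visit $H>-9$, so the modification of $a$ is never used. Including the event of a skipped update, the failure probability is at most $\delta^{-6}e^{-M}+\delta^{-3}e^{-M/5}\le\delta$. ∎

## C. Proofs of Section 5

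*Proof of Theorem 5.1.* **Sample Complexity.** Since $\Delta_P>\epsilon/4$, summing the geometric series gives

$$K\le C\Big(\frac{\alpha db^3}{\sigma_{\min}}\Big)^3\epsilon^{-2}\le M^{C_3}\alpha^6L^3\epsilon^{-5}.$$

For $C_2$ large, $M$ is admissible and every $\delta^{(j)}$ lies in $[e^{-M/25},(db^3)^{-1}]$.

**One Phase.** Let $\mathcal G=J_{\rm D}^*-\beta-H$. We show by induction that $\mathcal G\le\Delta_j$ at the end of phase $j$. At its start, $\mathcal G\le2\Delta_j$. For $j=1$, this is Assumption 5.2.

In phase $j$, the conditions of Theorem 4.1(ii) hold with $\epsilon$ replaced by $\epsilon_j=\Delta_j/(4\alpha)$. Moreover $h=\eta\sigma_{\min}\epsilon_j\le\Delta_j/(100M)$. Start a new sequence of rounds with target

$$\mathcal T=\{\xi\le\xi_{\min}+1,\ \|\nabla J_{\rm D}\|<\epsilon_j\},$$

and work on the event of Lemma B.4.

Call a round *regular* if it starts with $\mathcal G\in[\Delta_j/2,3\Delta_j]$. A regular round starts with $H\ge-6$. It also avoids $\mathcal T$. Indeed, when $\xi\le\xi_{\min}+1$, (2) gives $|H-J_{\rm D}(\theta)|\le\epsilon/100$. At any such point of a regular round,

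$$\Delta_j/4\le J_{\rm D}^*-\beta-J_{\rm D}(\theta)\le2\Delta.$$

Assumption 5.2 then gives $\|\nabla J_{\rm D}(\theta)\|\ge\epsilon_j$.

By Lemma B.4, a block of regular rounds increases $\mathcal G$ by at most $20Mh$. Inductively, each maximal block begins either at the start of the phase, with $\mathcal G\le2\Delta_j$, or just after a round that started below $\Delta_j/2$. In the second case, it begins with $\mathcal G\le\Delta_j/2+3h$. Hence no round starts above $3\Delta_j$.

The block at the start of the phase contains at most $20\Delta_j/h+200M$ rounds. It therefore lasts $O(\Delta_j/(\delta\tau^2))$ steps, which is less than $K_j$. At every later time in the phase,

$$\mathcal G\le\Delta_j/2+(20M+6)h\le\Delta_j.$$

This completes the induction.

**Part (i).** Apply the argument to the last phase, extended to time $K'$. Since $J_{\rm P}\ge H$ and $\Delta_P\le\epsilon/2$,

$$J_{\rm D}^*-J_{\rm P}(\theta_k,\sigma_k)\le\beta+\epsilon/2\qquad\text{for all }k\in[K,K'].$$

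**Part (ii).** Start a further sequence of rounds at time $K$, with target $\{\xi\le\xi_{\min}+1\}$. By (11), the target is visited within

$$(\beta+\Delta_P)(\delta^{(P)})^{-3}\le(1+4\beta/\epsilon)K$$

steps. At any such time, (2) and the preceding bound give $J_{\rm D}^*-J_{\rm D}(\theta_k)\le\beta+\epsilon$.

**Failure Probability.** We used Lemma B.4 a total of $P+1$ times, and $I=K'$ suffices each time. Throughout, $H>-9$, so the modification of $a$ is never used. The failure probability is at most $(P+1)K'^2e^{-M}+K'e^{-M/5}$. Since $\log K'\le C\log(M\alpha L/\epsilon)$ once $C_1$ is fixed, this is at most $p$ for $C_2$ large. ∎

## D. Proofs of Section 6

*Proof of Proposition 6.1.* Let $B$ be smooth, even and nondecreasing in $|x|$, with $B=0$ on $[-1,1]$ and $B=3$ for $|x|\ge2$. Define

$$A(x)=0.9+0.1e^{-x^2},\qquad\varphi(y)=1-\tfrac23(1-\cos y)^2=\tfrac43\cos y-\tfrac13\cos2y,$$

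$$\Phi(x,y)=\tfrac15\big(A(x)\varphi(y)-B(x)\big).$$

Then $|\Phi|\le1$ and $\max\Phi=0.2$. Take a one-step problem with action $\theta\in\mathbb R^2$ and reward $J_{\rm D}(\theta)=\Phi(\theta_1/n,\,n\theta_2)$. This objective is $\mathcal O(n^2)$-smooth.

**Gradient domination.** On $\{\Phi\ge-0.24\}$ we have $|x|\le2$ and $y\ne\pi$ modulo $2\pi$. This set is compact modulo the period, and its only critical point is $(0,0)$. Near that point, the gap is of order $x^2+y^4$ and the gradient norm is of order $|x|+|y|^3$.

By compactness, $0.2-\Phi\le\alpha_0\|\nabla\Phi\|$ on the whole set, for an absolute $\alpha_0$. So $J_{\rm D}$ satisfies the inequality in Assumption 5.2 with $\alpha=\alpha_0n$, $\beta=0$ and $\Delta=0.22$.

**Flatness.** Suppose $|\theta_1|\le n/2$ and $\sigma\in[\frac12,2]$. Gaussian smoothing multiplies the two harmonics of $\varphi(n\theta_2)$ by $e^{-n^2\sigma^2/2}$ and $e^{-2n^2\sigma^2}$. The term $B$ contributes only when $|z_1|\ge n/4$. Hence $J_{\rm P}$ and its gradient in $(\theta,\xi)$ are at most $Ce^{-c'n^2}$ in norm.

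Start at $\theta_0=(n/4,0)$ and $\sigma_0=1$. For large $n$, the initial gap is at most $\Delta$. Take $c<c'$. While $\sum\delta_i\le e^{cn^2}$, the exact iterates $(\theta,\xi)$ move by less than $\frac12$. Thus $\sigma_k\ge\frac12$, and the first coordinate of $\theta_k$ stays above $n/5$. The latter forces $J_{\rm D}^*-J_{\rm D}(\theta_k)\ge(1-e^{-1/25})/50$. ∎

*Proof of Proposition 6.2.* Take horizon one and two equally likely initial states. Let $\mu_\theta(s_1)=\theta$ and $\mu_\theta(s_2)=0$. For an action $x$, the rewards are

$$r(s_1,x)=\tfrac12\big(\cos x+\tfrac14\sin2x\big),\qquad r(s_2,x)=-\cos2x.$$

With Gaussian action noise and $t=e^{-\sigma^2/2}$,

$$4J_{\rm A}(\theta,\sigma)=t\cos\theta+t^4\big(\tfrac14\sin2\theta-2\big)=:\Xi(\theta,t),\qquad4J_{\rm D}=\Xi(\cdot,1).$$

The critical points of $J_{\rm D}$ solve $\sin\theta=\frac12\cos2\theta$, that is, $\sin\theta=(\sqrt3-1)/2$. Each period contains one nondegenerate maximum $\theta^*$ and one nondegenerate minimum. Part (i) follows by compactness.

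Now consider $\Xi$ on the compact set $(\mathbb R/2\pi\mathbb Z)\times[0,1]$. It is zero at $t=0$ and negative at $t=1$, while $\Xi(0,\frac12)=\frac38$. Every maximizer therefore has $0<t<1$. For such $t$,

$$\partial_\theta\Xi(\theta^*,t)=(t^4-t)\sin\theta^*\ne0.$$

So no maximizer has $\theta=\theta^*$ or $t=1$. Part (ii) follows by compactness. ∎
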